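# A Short Proof of the Upper Limit of AC Huffman Code Length in JPEG Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Horie's upper limit on the AC code-length of an 8x8 block in JPEG Baseline coding. The setting is that of the original proof: the example tables of the standard, scale factors from 1/64 to 1, and quantization by truncation. One clipping of the coefficient sizes replaces the geometric reductions and the six replacement operations used before. A separate argument with a Lagrange multiplier establishes all fourteen published numerical limits by hand and lowers three of them.

## I. INTRODUCTION

In JPEG Baseline coding [1], the number of bits spent on an 8x8 block depends strongly on its contents. An encoder that reserves memory in advance therefore needs a limit that holds for every block. The AC coefficients are the hard part. They share a common supply of energy, and one Huffman code may describe a whole run of them.

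Horie [2, Theorem 2] obtained such a limit by comparing each block with a fixed reference. His proof passes from blocks to a sphere, then to reduced configurations, and then to a second quantization table. It next introduces six operations that turn the reference into a given configuration, shows that they apply in a unique way, and determines the sign of each. We know of no other proof.

In this work we prove the same theorem without these steps. We replace each coefficient size by its minimum with the reference size. This leaves every run of zeros intact, so the gains and the losses in code-length can be read off separately. The reference, the formula for the limit, the counting inequality and the ordering property (2) of the quantization tables are Horie's. We prove everything we use about them. The proof is complete at the end of Section IV.

Section V treats the numerical limits of [2] by a different method, which needs no lists of gains and losses. It applies the Lagrange multiplier bound of Everett [4]. Multipliers on JPEG runlength symbols are familiar from rate-distortion optimization [5], where they serve to shorten the code.

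## II. JPEG BASELINE CODING AND THE ENERGY OF THE DCT COEFFICIENTS

A block consists of 64 shifted pixel values in $[-128,127]$. The DCT is an orthogonal map whose DC basis vector is constant [1], [3]. Let $F(1),\dots,F(63)$ be the AC coefficients in zigzag order.

Proposition 1. *Every block satisfies*

$$\sum_{k=1}^{63}F(k)^2<2^{20}. \tag{1}$$

*Proof.* Adding $1/2$ to every pixel changes only the DC coefficient. By orthogonality, the sum is thus at most $64\cdot127.5^2<2^{20}$. ∎

This is the usual argument for Popoviciu's variance inequality. From now on a *configuration* is any real vector $F$ satisfying (1), whether or not it comes from a block.

The AC entries $Q_0(k)$ of the quantization tables in annex K of [1] are, in zigzag order:

- Luminance: 11, 12, 14, 12, 10, 16, 14, 13, 14, 18, 17, 16, 19, 24, 40, 26, 24, 22, 22, 24, 49, 35, 37, 29, 40, 58, 51, 61, 60, 57, 51, 56, 55, 64, 72, 92, 78, 64, 68, 87, 69, 55, 56, 80, 109, 81, 87, 95, 98, 103, 104, 103, 62, 77, 113, 121, 112, 100, 120, 92, 101, 103, 99.
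- Chrominance: 18, 18, 24, 21, 24, 47, 26, 26, 47, 99, 66, 56, 66, 99, …, 99.

For a scale factor $1/64\le SF\le1$, put

$$Q(k)=\max(\lfloor SF\cdot Q_0(k)\rfloor,1),\qquad t_k=8-\lfloor\log_2Q(k)\rfloor,\qquad Q_2(k)=2^{8-t_k}\le Q(k).$$

In each list, no entry exceeds 121 or is more than twice a later entry. Since $8-t_k=\max(0,\lfloor\log_2(SF\cdot Q_0(k))\rfloor)$, it follows that

$$2\le t_k\le8,\qquad t_j\ge t_k-1\quad\text{for }j<k. \tag{2}$$

We quantize by truncation with any table $Q'$ such that $Q'(k)\ge Q_2(k)$ for all $k$. This covers $Q$ and $Q_2$ at once. The *size* $s_k$ is the number of binary digits of $\lfloor|F(k)|/Q'(k)\rfloor$, with $s_k=0$ when this integer is zero.

The encoder cuts the sequence $\mathbf s=(s_1,\dots,s_{63})$ after each nonzero entry. We call the pieces *segments*. A segment of $r$ zeros followed by a size $s\ge1$ costs $len(r,s)$ bits. This includes the amplitude bits and one extension code for every 16 zeros. A final segment of zeros, the *tail*, costs 4 bits for luminance and 2 bits for chrominance. The total cost is $len(F)=len(\mathbf s)$.

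Write $\ell(s)=len(0,s)$ and $len(r,s)=\ell(s)+c(r,s)$. Table I gives these numbers for the Huffman tables in annex K. Note that $\ell$ is increasing.

Table I: Code-lengths $\ell(s)$ and additional costs $c(r,s)$ of zero runs

| | Size $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Luminance | $\ell(s)$ | 3 | 4 | 6 | 8 | 10 | 13 | 15 | 18 | 25 | 26 |
| | $c(1,s)$ | 2 | 3 | 4 | 5 | 6 | 9 | 8 | 6 | 0 | 0 |
| | $c(2,s)$ | 3 | 6 | 7 | 8 | 11 | 9 | 8 | 6 | 0 | 0 |
| | $c(3,s)$ | 4 | 7 | 9 | 12 | 11 | 9 | 8 | 6 | 0 | 0 |
| | $c(4,s)$ | 4 | 8 | 13 | 12 | 11 | 9 | 8 | 6 | 0 | 0 |
| Chrominance | $\ell(s)$ | 3 | 5 | 7 | 9 | 10 | 12 | 14 | 17 | 19 | 22 |
| | $c(1,s)$ | 2 | 3 | 4 | 4 | 6 | 6 | 9 | 7 | 6 | 4 |
| | $c(2,s)$ | 3 | 5 | 6 | 7 | 10 | 10 | 9 | 7 | 6 | 4 |
| | $c(3,s)$ | 3 | 5 | 6 | 7 | 11 | 10 | 9 | 7 | 6 | 4 |
| | $c(4,s)$ | 4 | 6 | 12 | 11 | 11 | 10 | 9 | 7 | 6 | 4 |

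Longer runs need no table. The Huffman codes have between 2 and 16 bits, and the extension code has at most 11, so

$$c(r,s)\le14+11\lfloor r/16\rfloor\le3r\qquad(r\ge5). \tag{3}$$

Thus, for every $r$, the cost $c(r,s)$ is at most $4r$ for $s\le3$, at most $6r$ for $s=4,5$, and at most $9r$ for $s\ge6$. In particular,

$$c(r,s)\le r\,\ell(\max(2,s-1)). \tag{4}$$

## III. GENERAL STRATEGY

The reference is the sequence $\mathbf t=(t_1,\dots,t_{63})$. These are the sizes of Horie's configuration $F_R(k)=2^7$ under $Q_2$, and their code-length is

$$L=len(F_R)=\sum_k\ell(t_k).$$

We will compare both $\mathbf s$ and $\mathbf t$ with their coordinatewise minimum. For this we need to know how often each exceeds the other. Let $a$, $b$ and $n$ be the numbers of positions with $s_k=t_k+1$, with $s_k=t_k+2$, and with $s_k<t_k$, respectively.

Proposition 2. *For every configuration, the integers $e_k=\lfloor4^{s_k-t_k}\rfloor$ have sum at most 63. Consequently $s_k\le t_k+2$ for all $k$, and*

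$$a+4b<16,\qquad n\ge3a+15b. \tag{5}$$

*Proof.* If $s_k<t_k$, then $e_k=0$. Otherwise $s_k>0$ and $|F(k)|\ge2^{s_k-1}Q_2(k)=2^{7+s_k-t_k}$. In both cases $2^{14}e_k\le F(k)^2$, so (1) gives $\sum e_k<64$. Hence each $e_k$ is 0, 1, 4 or 16, and

$$4a+16b\le\sum_ke_k=63-n+3a+15b\le63.\qquad∎$$

## IV. DETAILED PROOF OF THE UPPER LIMIT

We first define the three functions that appear in the limit. All lists are taken with repetitions, and empty sums are zero.

Let $A(i)$ be the sum of the $i$ largest *gains* $len(r,t_p+1)-len(r,t_p)$, where $0\le r<p\le63$. Define $B(i)$ in the same way with $t_p+2$ in place of $t_p+1$.

A *low segment* is a segment placed on an interval $I$ of positions so that its sizes nowhere exceed $\mathbf t$. For a tail we require $I=\{p+1,\dots,63\}$ with $1\le p\le62$. The *deficit* $d$ of a low segment is $\sum_{k\in I}\ell(t_k)$ minus its cost. If the segment lies strictly below $\mathbf t$ at $m$ positions, it contributes $m$ *losses*, each equal to $d/m$. If $m=0$, it is a single reference entry, so $d=0$ and it contributes nothing. Let $\Delta(i)$ be the sum of the $i$ smallest losses from all low segments.

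These gains and losses are the numbers called $\alpha^1,\alpha^2,\beta^1,\beta^2$ and $\delta^1,\dots,\delta^4$ in [2], with the same multiplicities.

Proposition 3. *Every deficit is nonnegative. Hence $\Delta$ is nondecreasing.*

*Proof.* A tail costs at most $4\le\ell(t_{63})$ bits. Any other low segment ends at a position $p$ with a size $s\le t_p$. By (2), each of its $r$ zeros has $t_j\ge\max(2,s-1)$. By (4), its cost $\ell(s)+c(r,s)$ is therefore at most $\sum_{k\in I}\ell(t_k)$. ∎

Now let $F$ be a configuration with at least one nonzero size, and clip its sizes:

$$u_k=\min(s_k,t_k).$$

Since $t_k>0$, the sequences $\mathbf u$ and $\mathbf s$ have the same zeros, and so they are cut at the same places. Their segments differ only in the $a+b$ clipped entries, each of which accounts for one gain. Therefore

$$len(\mathbf s)-len(\mathbf u)\le A(a)+B(b). \tag{6}$$

The segments of $\mathbf u$ are low and partition the 63 positions. Their deficits add up to $L-len(\mathbf u)$, and together they contribute exactly $n$ losses. By Propositions 2 and 3,

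$$L-len(\mathbf u)\ge\Delta(n)\ge\Delta(3a+15b). \tag{7}$$

Subtracting (7) from (6) gives $len(F)\le L+A(a)+B(b)-\Delta(3a+15b)$. This also holds when all sizes vanish, since then $a=b=0$ and $len(F)\le4\le L$. We have arrived at Horie's theorem.

Theorem 1. *Take the luminance or chrominance tables of annex K and a scale factor $1/64\le SF\le1$. Every configuration $F$, quantized by truncation with a table $Q'\ge Q_2$, satisfies*

$$len(F)\le\Lambda=len(F_R)+\max_{a+4b<16}\{A(a)+B(b)-\Delta(3a+15b)\}, \tag{8}$$

*where $a$ and $b$ range over nonnegative integers. In particular, $\Lambda$ limits the AC code-length of every 8x8 block quantized with $Q$.*

The choice $Q'=Q_2$ includes all the reduced configurations of [2], so both assertions of [2, Theorem 2] are proved. The refinements given there after the theorem follow as well. Indeed, (6) and (7) use only the gains and losses of $F$ itself, so the limit remains valid for any shortened lists that still contain those of one longest configuration.

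## V. CALCULATION AND RESULTS

The numbers tabulated in [2] can be smaller than (8) taken with the full lists. For chrominance at $SF=1$, the gain $len(4,3)-len(4,2)=8$ and three losses equal to 2 give $\Lambda\ge L+2$, whereas the tabulated limit is $L$. We now derive the numerical limits directly from Proposition 2, without using Section IV.

Fix $\lambda\ge0$ and give position $k$ an *allowance* of $\ell(t_k)+\lambda(e_k-1)$ bits. By Proposition 2, the allowances total at most $L$. Define the *excess* of a segment of $\mathbf s$ as its cost minus the allowances of its positions. Then

$$len(F)\le L+\text{the sum of the excesses}. \tag{9}$$

We use the four cases of Table II. Each assumes that all $t_k$ lie in the stated range, whose lower end we call $\tau$.

Consider a segment ending at position $p$ with size $s\ge1$, and write $t=t_p$. By (2), each of its zeros has an allowance of at least $z_t=\ell(\max(\tau,t-1))-\lambda$. Its excess is thus at most $X+Y$, where

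$$X=\ell(s)-\ell(t)-\lambda(e_p-1),\qquad Y=\max_{r\ge0}\{c(r,s)-rz_t\}.$$

In every case $z_t\ge3$. By (3), the maximum $Y$ can therefore be read from Table I.

Table II: Bounds on the excess, listed in order of increasing $t$

| Case | Range of $t$ | $\lambda$ | $z_t$ | $X+Y$ for $s=t$ | $X+Y$ for $s=t+1$ |
|---|---|---|---|---|---|
| (i) Chrominance | 2–8 | 1 | 4, 4, 6, 8, 9, 11, 13 | all 0 | −1, −1, −2, −1, −1, 0, −1 |
| (ii) Luminance | 6–8 | 7/3 | 32/3, 32/3, 38/3 | all 0 | −5, −4, 0 |
| (iii) Luminance | 3–8 | 2 | 4, 4, 6, 8, 11, 13 | 0, 1, 0, 1, 0, 0 | −3, −1, 0, −4, −3, 1 |
| (iv) Luminance | 2–6 | 1 | 3, 3, 5, 7, 9 | 0, 1, 0, 0, 0 | 0, 2, 0, 2, −1 |

The remaining segments are handled as follows.

- For $s=t+2$ we have $X\le-10$ and $Y\le6$.
- For $s<t$ we have $Y=0$. Also $X\le0$, except that $X=1/3$ for $(s,t)=(6,7)$ in case (ii).
- A tail has excess at most 0 in cases (i)–(iii), and at most 1 in case (iv).

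The positive entries for $t=4,6$ in case (iii) and for $t=3,5$ in case (iv) can occur only at special places. If all zeros of the segment have $t_j\ge t$, we may replace $z_t$ by $\ell(t)-\lambda$. For these entries this gives $Y=0$, while $X\le0$. A positive excess thus requires a zero with $t_j=t-1$. For the last such zero, (2) forces $t_{j+1}=t$, and position $j+1$ belongs to the same segment.

Let $N_t$ count the positions with $t_k=t$, and let $M_t$ count the adjacent pairs with $(t_j,t_{j+1})=(t-1,t)$. Since the segments are disjoint, (9) yields the following result.

Theorem 2. *Under the assumptions of Theorem 1, $len(F)$ is at most*

- *(i) $L$ for chrominance;*
- *(ii) $L+\lfloor N_7/3\rfloor$ for luminance, if all $t_k\ge6$;*
- *(iii) $L+N_8+M_4+M_6$ for luminance, if all $t_k\ge3$;*
- *(iv) $L+2M_3+2M_5+1$ for luminance, if all $t_k\le6$.*

Case (iii) applies for $SF<64/121$ and case (iv) for $SF\ge2/5$, so every scale factor is covered. To evaluate the limits, it suffices to count entries of $Q_0$.

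1. The thresholds 16, 32, 64 split the luminance list into classes of 8, 12, 16, 27 entries, and the chrominance list into classes of 0, 7, 3, 53. An entry equal to a threshold belongs to the upper class. This determines $L$ and $N_t$ when $SF$ is a power of 2.
2. For $SF=1/6$ the thresholds are 12, 24, 48, 96. The classes have 2, 13, 9, 26, 13 entries for luminance and 0, 3, 6, 3, 51 for chrominance.
3. The luminance list falls back below 16 at $k=7$, below 32 at $k=16,24$, below 48 at $k=22$, and below 64 at $k=42,53$. This gives the required values of $M_t$.

Table III: Upper limits of the AC code-length in bits, with improvements in bold

| Scale factor | 1/64 | 1/16 | 1/8 | 1/6 | 1/4 | 1/2 | 1 |
|---|---|---|---|---|---|---|---|
| Luminance, $L$ | 1134 | 951 | 802 | 712 | 652 | 514 | 380 |
| Case used | (ii) | (ii) | (iii) | (iii) | (iii) | (iii) | (iv) |
| Luminance, Theorem 2 | 1134 | 956 | 812 | 715 | 654 | 517 | **387** |
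| Luminance, [2] | 1134 | 956 | 812 | 715 | 654 | 517 | 429 |
| Chrominance, Theorem 2 | 1071 | 797 | **664** | 603 | **591** | 468 | 349 |
| Chrominance, [2] | 1071 | 797 | 670 | 603 | 593 | 468 | 349 |

## VI. DISCUSSION

Two features make the proof of Theorem 1 short. Proposition 2 holds for any configuration and any table $Q'\ge Q_2$, so nothing has to be moved to a sphere, reduced or rescaled. Clipping preserves the encoder's own division into segments, so no system of operations has to be defined and shown to be unambiguous.

For $Q'=Q_2$, the chrominance limit in Theorem 2 is attained by $F_R$ at every scale factor. The luminance limit 387 at $SF=1$ is attained too. Take $\mathbf s=\mathbf t$ except for

$$(s_6,s_7)=(0,6),\qquad(s_{39},\dots,s_{42})=(s_{50},\dots,s_{53})=(0,0,0,4),\qquad(s_{62},s_{63})=(1,0).$$

The smallest coefficients with these sizes have energy $63.25\cdot2^{14}<2^{20}$, and the code-length is $380+4+2+2-1=387$. We do not claim that these configurations come from pixel blocks.

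As in [2], the code-lengths exclude the DC code and byte stuffing. Rounding to the nearest integer is mentioned there as an alternative to truncation. Both that proof and ours use the inequality $|F(k)|\ge2^{s_k-1}Q'(k)$ for nonzero sizes, which rounding can violate, and we make no claim for that quantizer.
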